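# Identifying Diagnostic Test Performance from Two Imperfect Tests with Independent Site Effects: The Beta Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new diagnostic test is usually judged against a reference that also makes errors. Standard identification arguments for two tests require that the accuracy of the reference be known, or that accuracy be constant across populations. This paper requires neither. Two binary tests, independent given health status within each site, are used at many sites. Prevalence and the performance of each test vary independently across sites, with unknown distributions. If prevalence is not constant and both tests beat chance at every site, the distribution of the sites' 2×2 probability tables identifies all three distributions whenever prevalence is not Beta distributed. For every Beta distribution, identification can fail. Under a testable third-moment condition, three patients per site identify mean prevalence and Youden-weighted mean sensitivities and specificities in closed form, and bound the unweighted means. Two patients do not suffice. When dependence between the tests arises through a shared binary specimen state, the same theorem yields the sharp identified set for mean performance.

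**Keywords:** Sensitivity, specificity, misclassification, latent class models, nonparametric identification

**JEL classification codes:** C14, C38, I10

## 1 Introduction

Most evidence on the accuracy of a diagnostic test is a 2×2 table that compares it with another imperfect test. The table has three free entries. Even if the two tests err independently, there are five unknowns: prevalence, two sensitivities and two specificities.

There are two standard ways to proceed. The first supplies the accuracy of the reference from outside the study. Obradović (2024) derives the sharp bounds that follow, allowing arbitrary dependence between the tests. He stresses that knowledge of the reference is the critical input, and shows that such a study cannot establish that the new test is better in both dimensions. The second way, due to Hui and Walter (1980), uses populations with different prevalences and assumes that each test is equally accurate in all of them.

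Both requirements are demanding. The accuracy of the best available test is the hardest to measure, and accuracy changes with the reader, the laboratory and the threshold. Once it is allowed to change, additional sites seem useless, since each brings three equations and five unknowns.

This paper shows that the count is misleading. I maintain conditional independence within sites. Across sites, I assume that prevalence, index test performance and reference test performance vary independently. Their distributions have no parametric form, and the sensitivity and specificity of a given test may be arbitrarily dependent.

The main result, Theorem 1, determines exactly which prevalence distributions guarantee identification when each site's table of probabilities is observed. Suppose that prevalence varies and both tests beat chance at every site. Then all three distributions are identified unless prevalence is Beta distributed. For each Beta distribution there are examples in which identification fails so badly that either test could be the perfect one. If tests may be worse than chance at some sites, distributions symmetric about one half are the only further exceptions.

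Sites need not be large to be informative. Suppose the third moment of prevalence differs from that of the Beta distribution with the same mean and variance. Theorem 2 then gives explicit formulas, based on three patients per site, for mean prevalence and for weighted means of all four performance measures. Unweighted means are bounded. The bounds can show that the index test beats the reference in both dimensions, without any outside value for the accuracy of the reference.

Conditional independence is doubtful when the tests use the same specimen. Proposition 3 allows dependence that operates through a binary specimen state, whose relation to health status may vary freely across sites. When Theorem 1 applies to that state, the ratio of the tests' mean Youden indices remains identified. Knowing the mean accuracy of the reference then point identifies that of the index test. Unrestricted dependence is not covered, so my assumptions and those of Obradović (2024) are not nested.

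### 1.1 Related Literature

Gart and Buck (1966) obtain point identification from a known reference and conditional independence. Emerson et al. (2018) and Obradović (2024) drop conditional independence and obtain bounds. Obradović and Ziegler (2026) study what such bounds imply for clinical decisions.

With an unknown reference, identification usually comes from a third measurement (Kruskal 1977; Allman, Matias and Rhodes 2009; Egami and Shin 2026). It can also come from a variable that shifts prevalence and leaves error rates unchanged (Hui and Walter 1980; Hu 2008; Hanada and Futami 2026). Here there are two measurements, and the site changes every error rate.

Chu, Chen and Louis (2009) and Dendukuri et al. (2012) let accuracy vary across studies through parametric random effects. Whether such models are identified is a practical concern. Cerullo et al. (2022, Section 4.3.1) obtain bimodal posteriors when both tests have random effects, read this as nonidentification, and hold reference accuracy fixed instead. I know of no earlier nonparametric identification theorem for two binary tests whose accuracies both vary across sites.

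The result parallels that of Reiersøl (1950), in which the normal distribution is the exception to identification in linear errors-in-variables models. Schennach and Hu (2013) give a nonlinear counterpart. Theorem 2 is in the spirit of the higher-moment estimators of Geary (1942).

Independence of conditional probability tables is called global parameter independence in work on Bayesian networks. Geiger and Heckerman (1997) use it, together with a local version, to characterize the Dirichlet distribution. Guo et al. (2023) use it to recover causal structure among observed variables. In this paper the common cause is hidden. My Beta counterexample rests on the neutrality of the Dirichlet distribution (Connor and Mosimann 1969). One step of the proof uses the Stein operator of the Beta family (Goldstein and Reinert 2013).

Section 2 presents the identification results. Section 3 treats shared specimens, Section 4 estimation and inference, and Section 5 other uses. Section 6 concludes. Appendix A contains auxiliary results and Appendix B the proofs.

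## 2 Identification

Let $y\in\{0,1\}$ be health status, and let $t,r\in\{0,1\}$ be the index and reference test results. A *site* is a study, laboratory or batch of patients. Each site has its own prevalence $\pi=P(y=1\mid\text{site})$ and its own performance measures
$$\theta_i=P(t=i\mid y=i,\text{site}),\qquad s_i=P(r=i\mid y=i,\text{site}),\qquad i=0,1 .$$
Sites are drawn at random, so these five numbers are random variables. Throughout, $E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to variation across sites. The Youden indices of the two tests are
$$J=\theta_1+\theta_0-1,\qquad K=s_1+s_0-1 .$$

### 2.1 Assumptions

**Assumption 1 (Conditional Independence).** Within each site, $t$ and $r$ are independent given $y$.

**Assumption 2 (Independent Site Effects).** The three blocks $\pi$, $(\theta_1,\theta_0)$ and $(s_1,s_0)$ are mutually independent.

Constant accuracy is a special case of Assumption 2. The assumption is natural when accuracy is a property of the reader or instrument, and these are assigned to sites at random, separately for the two tests. It allows thresholds that trade sensitivity against specificity. It excludes differences in case mix that affect both tests or move with prevalence. Section 3 admits one form of these.

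**Assumption 3 (Informative Sites).** Almost surely $0<\pi<1$, $J\neq0$ and $K\ne0$. In addition, $\operatorname{Var}(\pi)>0$, $EJ>0$ and $EK>0$.

The sign conditions determine which latent class is called ill. A *structure* is a triple $(\mu,F,G)$ of distributions for the three blocks. It is *admissible* if Assumptions 1–3 hold. An admissible structure is *positive* if $J>0$ and $K>0$ almost surely.

A site's table is equivalent to the three numbers
$$U=P(t=1\mid\text{site}),\quad V=P(r=1\mid\text{site}),\quad W=P(t=1,r=1\mid\text{site})-UV .$$
Write $x=\pi-\frac12$ and $w=\pi(1-\pi)=\frac14-x^2$. Let $a=(1+\theta_1-\theta_0)/2$ and $b=(1+s_1-s_0)/2$. Assumption 1 gives
$$U=a+Jx,\qquad V=b+Kx,\qquad W=JKw. \tag{1}$$

### 2.2 Identification of $(\mu,F,G)$

Suppose first that sites are large, so that the data reveal the distribution of $(U,V,W)$. An admissible structure is *identified* if no other admissible structure generates the same distribution. The competing structure may have any prevalence distribution, including a Beta distribution.

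**Theorem 1.** *Let $\mu$ be a nondegenerate distribution on $(0,1)$.*

1. *All positive structures with prevalence distribution $\mu$ are identified if and only if $\mu$ is not a Beta distribution.*
2. *All admissible structures with prevalence distribution $\mu$ are identified if and only if $\mu$ is neither a Beta distribution nor symmetric about $1/2$.*

The theorem needs no densities and no sites with extreme prevalence. Two prevalence values are enough for part 1. Part 2 covers independent logit-normal random effects with $EJ,EK>0$, provided logit prevalence has nonzero mean and positive variance. Identification in that model therefore does not rest on normality.

**Example 1.** Patients are ill, borderline or healthy, with site shares distributed as Dirichlet$(2,1,7)$. The index test is positive exactly for the ill. The reference is positive exactly for the ill and the borderline.

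If borderline patients have $y=0$, the index test is perfect, $\pi\sim\text{Beta}(2,8)$, and the reference has mean specificity $7/8$. If they have $y=1$, the reference is perfect, $\pi\sim\text{Beta}(3,7)$, and the index test has mean sensitivity $2/3$. Both structures are positive, and they generate the same data.

The proof starts from the product form of $W$ in (1). Weighting sites by a power of $W$ preserves independence of the three blocks. One data distribution thus yields a family of instances of the same problem, with prevalence distributions
$$\mu_c(d\pi)\propto w^c\,\mu(d\pi),\qquad c\ge0 .$$
Each instance can be attacked with the low-order moments of Section 2.3, unless $\mu_c$ has the third moment of a Beta distribution. If that happens for every $c$, a second set of moments takes over. Both sets are uninformative only when $\mu$ is Beta.

**Remark 1.** Assumption 2 cannot simply be removed. Without it, any table with $W>0$ can be explained by $y=r$ and also by $y=t$.

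### 2.3 Sites with Few Patients

Now suppose that $N$ patients are sampled independently at each site. The distribution of their results reveals the mean of every polynomial of degree at most $N$ in the four cell probabilities.

Let $m=Ex$, $\sigma^2=\operatorname{Var}(\pi)$, $\lambda=Ew/\sigma^2$, and
$$\delta=-2m-\frac{(\lambda+2)\,E(x-m)^3}{2\sigma^2}. \tag{2}$$
By Lemma 2, $\delta=0$ for Beta distributions. Hence $\delta=0$ exactly when the first three moments of $\mu$ are those of a Beta distribution. Define also $j=EJ^2/EJ$ and $k=EK^2/EK$.

On the observable side, let $S=\operatorname{Cov}(U,V)$ and
$$u^*=\frac{\operatorname{Cov}(U^2,V)}{2S},\quad v^*=\frac{\operatorname{Cov}(U,V^2)}{2S},\quad X=U-u^*,\quad Y=V-v^*,\quad H=\operatorname{Cov}(X^2,Y^2).$$
The argument uses five ratios:
$$L=\frac{EW}{S},\quad A_t=\frac{E[XW]}{S},\quad A_r=\frac{E[YW]}{S},\quad B_1=\frac{EW^2-H}{S},\quad B_2=\frac{L\,(E[XYW]+H)}{S}. \tag{3}$$
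When $A_tA_r\neq0$, set
$$\rho=\frac{B_1-B_2}{A_tA_r},\qquad M=\frac{1-\rho}{2L}-\frac{1+\rho}{4},\qquad \Sigma=\frac1{L^2}\left(\frac{B_1}{A_tA_r}-\frac{(1+\rho)^2}{4}\right). \tag{4}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold. Three patients per site identify $S$, $u^*$, $v^*$ and the ratios in (3), and $\delta\ne0$ if and only if $A_t\neq0$. In that case*
$$\delta=\frac{\operatorname{sgn}(A_t)}{2\sqrt{(L+1)\Sigma+M^2}},\qquad E\pi=\tfrac12+\delta M,\qquad \sigma^2=\delta^2\Sigma,\qquad j=\frac{A_t}{\delta},\qquad k=\frac{A_r}{\delta}.$$
*With $p=\delta(1+\rho)/2$, the Youden-weighted mean sensitivity and specificity of the index test are*
$$\frac{E[J\theta_1]}{EJ}=u^*+\frac{(1+p)j}{2},\qquad \frac{E[J\theta_0]}{EJ}=1-u^*+\frac{(1-p)j}{2}.$$
*The same formulas hold for the reference, with $(K,s_1,s_0,v^*,k)$ in place of $(J,\theta_1,\theta_0,u^*,j)$.*

The weights favor sites where the test works well. Unweighted means, which are the sensitivity and specificity in the pooled population, can be bounded. Write $\delta_n$ for the value of (2) under $\mu_n$.

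**Proposition 1.** *Suppose Assumptions 1–3 hold and $\delta\neq0$.*

1. *Three patients per site confine mean performance to the line segment*
$$E\theta_1=EU+(1-E\pi)EJ,\qquad E\theta_0=1-EU+E\pi\,EJ,\qquad EJ\in\left[\frac{S}{\sigma^2k},\,j\right].$$
*The ratio of the upper to the lower endpoint is $\big(1+\operatorname{Var}(J)/(EJ)^2\big)\big(1+\operatorname{Var}(K)/(EK)^2\big)$.*
2. *Suppose also that the structure is positive, that $J\ge\epsilon$ almost surely for a known $\epsilon\in(0,1)$, and that $\delta_0,\dots,\delta_{d-1}$ are nonzero. Then $2d+1$ patients per site determine a number $\zeta$ with*
$$|\zeta\,EJ-1|\le 2\left(\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\right)^{d+1}.$$

These bounds are not claimed to be sharp, but they can be narrow. If both Youden indices have a coefficient of variation of 10%, the endpoints in part 1 differ by about 2%.

**Example 2.** Let $\pi$ be $0.1$ or $0.5$, let $(\theta_1,\theta_0)$ be $(1,1)$ or $(0.9,0.9)$, and let $(s_1,s_0)$ be $(0.9,0.9)$ or $(0.8,0.8)$, independently and with equal probabilities. True mean sensitivity is $0.95$, but the pooled apparent sensitivity $P(t=1\mid r=1)$ is $0.6875$.

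Here $L=4.25$, $\rho=1$, $M=-0.5$ and $\Sigma=0.25$, so Theorem 2 returns $\delta=0.4$ and $E\pi=0.3$. Proposition 1, applied to each test, gives
$$E\theta_1\in[0.937,0.958],\quad E\theta_0\in[0.944,0.954],\quad Es_1\in[0.844,0.860],\quad Es_0\in[0.847,0.855].$$
The distribution of three-patient samples therefore shows that the index test is better in both dimensions.

The next result shows that the limitations of Theorem 2 belong to the problem itself.

**Proposition 2.** *Consider an admissible structure in which $F$ and $G$ have Lebesgue densities, and fix $N\geq1$.*

1. *$N$ patients per site do not point identify $E\theta_1$.*
2. *If the first $N$ moments of $\mu$ are those of a Beta distribution, $N$ patients per site do not point identify $E\pi$. This is always so for $N=2$, and it is so for $N=3$ when $\delta=0$.*

*Both statements remain true within the class of positive structures.*

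## 3 Tests That Share a Specimen

A swab that collects no virus misleads both tests. Such shared errors are a leading objection to conditional independence (Vacek 1985; Obradović 2024). Let $z\in\{0,1\}$ be the state of the specimen. Write $\pi^z$, $J^z$ and $K^z$ for prevalence and the Youden indices with $z$ in place of $y$. In this section the following replaces Assumptions 1–3.

**Assumption 4 (Shared Specimen).**

- (a) Within each site, $t$, $r$ and $y$ are mutually independent given $z$. Also $0<\pi<1$, and $\gamma_1=P(z=1\mid y=1,\text{site})$ exceeds $\gamma_0=P(z=1\mid y=0,\text{site})$.
- (b) The site's distribution of $(y,z)$, the performance of $t$ with respect to $z$, and the performance of $r$ with respect to $z$ are mutually independent.
- (c) Assumption 3 holds with $z$ in place of $y$.

The within-site covariance of the tests given $y=i$ is now $J^zK^z\gamma_i(1-\gamma_i)$. The triple $(\pi,\gamma_1,\gamma_0)$ may be arbitrarily dependent. True accuracies can thus be correlated across the two tests and with prevalence.

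**Proposition 3.** *Suppose Assumption 4 holds and $\pi^z$ is not Beta distributed. Suppose also that either $J^z,K^z>0$ almost surely or $\pi^z$ is not symmetric about $1/2$. Then $E\pi^z$, $EJ^z$ and $EK^z$ are identified. The sharp identified set for mean true performance consists of the points*
$$\begin{aligned}E\theta_1&=EU+c_1EJ^z, & E\theta_0&=1-EU+c_0EJ^z,\\ Es_1&=EV+c_1EK^z, & Es_0&=1-EV+c_0EK^z,\end{aligned}$$
*with $c_1\in(0,1-E\pi^z]$ and $c_0\in(0,E\pi^z]$. In particular, $EJ/EK$ is point identified. If $(Es_1,Es_0)$ is known, then $(E\theta_1,E\theta_0)$ is point identified.*

**Remark 2.** Ignoring the shared specimen amounts to choosing the largest $c_1$ and $c_0$. This weakly overstates all four means, but it ranks the two tests correctly by mean Youden index.

## 4 Estimation and Inference

Suppose that $I$ sites are drawn independently, each with $N\ge3$ independently sampled patients. Three patients have 20 possible unordered outcomes. Let $\psi(\mu,F,G)$ be the vector of their probabilities. At each site compute the fraction of patient triples with each outcome, and let $\hat\psi$ be the average over sites.

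Let $\phi$ collect the parameters in Theorem 2 and the endpoints in part 1 of Proposition 1. Inserting $\hat\psi$ in the formulas gives an estimator $\hat\phi$, defined arbitrarily where the formulas are undefined. For $\eta\in(0,1)$, let $\mathcal C_I$ be the set of admissible structures with
$$\|\psi(\mu,F,G)-\hat\psi\|_\infty\le\sqrt{\log(40/\eta)/(2I)} .$$

**Proposition 4.** *Under Assumptions 1–3, $\mathcal C_I$ contains the true structure with probability at least $1-\eta$, for every $I$. If $\delta\ne0$, then $\sqrt I(\hat\phi-\phi)$ converges to a centered, possibly singular, normal distribution, and the set of values of $\phi$ on $\mathcal C_I$ has diameter $O_P(I^{-1/2})$.*

Projections of $\mathcal C_I$ are conservative, but they remain valid at and near Beta distributions. The normal approximation should not be trusted there, because (4) divides by $A_tA_r=jk\delta^2$. Precision depends on the number of sites. Identification does not imply that a meta-analysis of a dozen studies will be informative.

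## 5 Applications Outside Diagnostic Testing

**Example 3 (Double Annotation).** Items are grouped in batches, and each batch is labeled by two annotators drawn independently from large pools. If error rates are properties of annotators, the assignment ensures Assumption 2. Under the remaining conditions of Theorem 1, the distribution of annotator quality is identified. No item needs a verified label or a third label, and no annotator needs to appear twice.

**Example 4 (Linked Records).** Program participation is reported both in a survey and in an administrative file. Survey errors depend on the local interviewer, and file errors on the local office. Under Assumptions 1–3 and $\delta\neq0$, three linked records per locality identify the true participation rate, with neither source treated as correct.

## 6 Concluding Remarks

Two conditionally independent tests can be evaluated when neither has known or constant accuracy, provided prevalence and the two accuracies vary independently across sites. For tests that beat chance at every site, Beta prevalence is the only obstacle once prevalence varies. The results are theoretical, and the finite-sample performance of the estimator remains to be studied. It is also open which forms of dependence, beyond a shared binary specimen state, admit a similar classification.

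## References

Allman, E. S., C. Matias, and J. A. Rhodes. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Cerullo, E., A. J. Sutton, H. E. Jones, O. Wu, T. J. Quinn, and N. J. Cooper. 2022. MetaBayesDTA: Codeless Bayesian meta-analysis of test accuracy, with or without a gold standard. arXiv:2211.05949.

Chu, H., S. Chen, and T. A. Louis. 2009. Random effects models in a meta-analysis of the accuracy of two diagnostic tests without a gold standard. *Journal of the American Statistical Association* 104.

Connor, R. J., and J. E. Mosimann. 1969. Concepts of independence for proportions with a generalization of the Dirichlet distribution. *Journal of the American Statistical Association* 64.

Dendukuri, N., I. Schiller, L. Joseph, and M. Pai. 2012. Bayesian meta-analysis of the accuracy of a test for tuberculous pleuritis in the absence of a gold standard reference. *Biometrics* 68.

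Egami, N., and S. Shin. 2026. Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.

Emerson, S. C., S. S. Waikar, C. Fuentes, J. V. Bonventre, and R. A. Betensky. 2018. Biomarker validation with an imperfect reference: Issues and bounds. *Statistical Methods in Medical Research* 27.

Gart, J. J., and A. A. Buck. 1966. Comparison of a screening test and a reference test in epidemiologic studies II. *American Journal of Epidemiology* 83.

Geary, R. C. 1942. Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47.

Geiger, D., and D. Heckerman. 1997. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics* 25.

Goldstein, L., and G. Reinert. 2013. Stein's method for the Beta distribution and the Pólya–Eggenberger urn. *Journal of Applied Probability* 50.

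Guo, S., V. Tóth, B. Schölkopf, and F. Huszár. 2023. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*.

Hanada, K., and F. Futami. 2026. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543.

Hu, Y. 2008. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144.

Hui, S. L., and S. D. Walter. 1980. Estimating the error rates of diagnostic tests. *Biometrics* 36.

Kruskal, J. B. 1977. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications* 18.

Obradović, F. 2024. Measuring diagnostic test performance using imperfect reference tests: A partial identification approach. arXiv:2204.00180.

Obradović, F., and G. Ziegler. 2026. Knowing less after a diagnostic test: Dilation in clinical decision-making. arXiv:2611.20209.

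Reiersøl, O. 1950. Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Schennach, S. M., and Y. Hu. 2013. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association* 108.

Vacek, P. M. 1985. The effect of conditional dependence on the evaluation of diagnostic tests. *Biometrics* 41.

## Appendix A: Auxiliary Results

Odd powers of $W$ can be negative, so it is useful to allow signed measures. A *signed structure* is a triple $(\mu,F,G)$ in which $\mu$ is a nondegenerate distribution on $(0,1)$, while $F$ and $G$ are finite signed measures on $[0,1]^2$ with total mass one and $EJ\,EK\ne0$. Here $E$ is integration against $\mu\otimes F\otimes G$, and $\operatorname{Cov}(f,g)=E[fg]-Ef\,Eg$. By (1), for polynomials $f,g$ and integers $l\ge0$,
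$$E[f(U)g(V)W^l]=\int w^l\left(\int f(a+Jx)J^l\,dF\right)\left(\int g(b+Kx)K^l\,dG\right)d\mu. \tag{A.1}$$

Define
$$x^*=\frac{\operatorname{Cov}(x^2,x)}{2\sigma^2}=m+\frac{E(x-m)^3}{2\sigma^2},\qquad \xi=x-x^*,\qquad h=\operatorname{Var}(\xi^2),$$
and let $p=-2x^*$ and $q=\lambda(m-x^*)$. From (2) and $w+x^2=\frac14$,
$$\delta=p+q,\qquad m=\frac q\lambda-\frac p2,\qquad (\lambda+1)\sigma^2+m^2=\frac14. \tag{A.2}$$

**Lemma 1.** *In a signed structure, $S=\sigma^2EJ\,EK$, $E[aJ]/EJ=u^*-jx^*$, and*
$$L=\lambda,\quad A_t=j\delta,\quad A_r=k\delta,\quad B_1=jk(\lambda^2\sigma^2+p^2),\quad B_2=jk(\lambda^2\sigma^2+q^2).$$
*If $A_tA_r\neq0$, then*
$$p=\frac{\delta(1+\rho)}2,\qquad m=\delta M,\qquad \sigma^2=\delta^2\Sigma,\qquad \delta^2=\frac1{4[(L+1)\Sigma+M^2]}. \tag{A.3}$$

*Proof.* By the definition of $x^*$, $\operatorname{Cov}(\xi^2,\xi)=0$. Also, $w$ equals $p\xi-\xi^2$ plus a constant, and $E\xi=q/\lambda$. Therefore
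$$E[\xi w]=\sigma^2\delta,\qquad Ew^2-h=\sigma^2(\lambda^2\sigma^2+p^2),\qquad \lambda\big(E[\xi^2w]+h\big)=\sigma^2(\lambda^2\sigma^2+q^2). \tag{A.4}$$

Equation (A.1) gives $S=\sigma^2EJ\,EK$ and $EW=Ew\,EJ\,EK$, so $L=\lambda$. The function $f(x)=\int(a+Jx-u^*)^2dF$ is a polynomial of degree at most two, with coefficient $EJ^2$ on $x^2$. By the definition of $u^*$,
$$0=\operatorname{Cov}(X^2,V)=EK\operatorname{Cov}(f(x),x).$$
Hence $f(x)$ equals $\xi^2EJ^2$ plus a constant. Differentiating in $x$ gives
$$\int(a+Jx-u^*)J\,dF=\xi\,EJ^2 .$$
At $x=x^*$ this is the formula for $E[aJ]/EJ$. The same argument applies to the reference. By (A.1),
$$E[XW]=EJ^2\,EK\,E[\xi w],\qquad E[YW]=EJ\,EK^2\,E[\xi w],$$
and $\big(E[XYW],\,H,\,EW^2\big)=EJ^2\,EK^2\,\big(E[\xi^2w],\,h,\,Ew^2\big)$. Dividing by $S$ and using (A.4) gives the remaining four ratios.

If $A_tA_r\ne0$, then $\rho=(p^2-q^2)/\delta^2=(p-q)/\delta$. Thus $p=\delta(1+\rho)/2$ and $q=\delta(1-\rho)/2$. The rest of (A.3) follows from (A.2) and $B_1/(A_tA_r)=(\lambda^2\sigma^2+p^2)/\delta^2$. ∎

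A subscript $c$ on a feature of the prevalence distribution, or on $E$ applied to a function of $x$, means that $\mu_c$ replaces $\mu$. Let $\Delta_c=\lambda_{c+1}-\lambda_c-2$.

**Lemma 2.** *Let $\mu$ be nondegenerate on $(0,1)$, and let $n$ range over the nonnegative integers.*

1. *For all $c\ge0$,*
$$m_{c+1}=x_c^*+\frac{\delta_c}{\lambda_c},\qquad (\lambda_c+2)m_{c+1}-\lambda_cm_c=\frac{2\delta_c}{\lambda_c}. \tag{A.5}$$
2. *The sequence $(m_n,\lambda_n)$ determines $\mu$. The distribution is symmetric about $1/2$ if and only if every $m_n$ is zero.*
3. *$\mu$ is Beta if and only if $\delta_n=\Delta_n=0$ for every $n$.*

*Proof.* We have $m_{c+1}=E_c[xw]/E_cw$, so the first identity follows from (A.4). The second follows by eliminating $x_c^*$ from $\delta_c=\lambda_cm_c-(\lambda_c+2)x_c^*$.

By (A.2), the pair $(m_n,\lambda_n)$ determines $\lambda_n\sigma_n^2=Ew^{n+1}/Ew^n$. The sequence thus determines all $Ew^n$ and all $E[xw^n]=m_nEw^n$. The functions $w^n$ span the even polynomials in $x$, and the functions $xw^n$ span the odd ones. Moments determine a distribution with bounded support, which proves part 2.

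If $\mu=\text{Beta}(\alpha,\beta)$, then $\mu_n=\text{Beta}(\alpha+n,\beta+n)$. Hence $\lambda_n=\alpha+\beta+2n$ and $\lambda_nm_n=(\alpha-\beta)/2$. This gives $\Delta_n=0$, and $\delta_n=0$ by (A.5). Conversely, these equalities and (A.5) determine the whole sequence from $(m_0,\lambda_0)$. The distribution $\text{Beta}\big(\lambda_0(\frac12+m_0),\lambda_0(\frac12-m_0)\big)$ has the same initial pair, so it equals $\mu$ by part 2. ∎

Now take an admissible structure with $EW^n\neq0$ for every integer $n\ge0$. Write $J_n=EJ^n$ and $K_n=EK^n$. These are nonzero, since $EW^n=J_nK_nEw^n$. The operator
$$E_n[\,\cdot\,]=E[\,\cdot\;W^n]/EW^n$$
is expectation in the signed structure $(\mu_n,\,J^nF/J_n,\,K^nG/K_n)$. For that structure,
$$j_n=J_{n+2}/J_{n+1},\qquad k_n=K_{n+2}/K_{n+1}.$$
The data determine $E_n$ on functions of $(U,V,W)$. They therefore determine $\lambda_n$, by Lemma 1, and also
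$$\Gamma_{n,i}=\frac{E_n\big[iU^{i-1}W-\lambda_nU^i(V-E_nV)\big]}{E_nW}.$$

**Lemma 3.** *Suppose that $EW^n\ne0$, $\delta_n=0$ and $\Delta_n\ne0$ for all integers $n\ge0$. Then, for every such $n$,*
$$\Gamma_{n,3}=-\Delta_n\,\sigma_{n+1}^2\,\frac{J_{n+3}}{J_{n+1}}, \tag{A.6}$$
$$\frac{\Gamma_{n,4}}{\Gamma_{n,3}}-4E_{n+3}U=\frac{2(2-\lambda_{n+2})}{2+\lambda_{n+2}}\;m_{n+2}\,\frac{J_{n+4}}{J_{n+3}}. \tag{A.7}$$
*If $\mu$ is not symmetric about $1/2$, then every $m_n$ is nonzero and $\lambda_2\ne\lambda_3$.*

*Proof.* By (A.5),
$$x_n^*=m_{n+1}=\frac{\lambda_n}{\lambda_n+2}\,m_n. \tag{A.8}$$
For a polynomial $f$, let
$$T_n(f)=E_n\big[wf'(x)-\lambda_n(x-m_n)f(x)\big].$$
Then $T_n(1)=T_n(x)=0$ and $T_n(x^2)=2\sigma_n^2\delta_n=0$. Since $w'=-2x$, equation (A.8) gives, for any polynomial $g$,
$$\begin{aligned}T_n(wg)&=E_nw\cdot E_{n+1}\big[wg'-(\lambda_n+2)(x-m_{n+1})g\big]\\&=E_nw\cdot\big\{T_{n+1}(g)+\Delta_n\operatorname{Cov}_{n+1}(x,g)\big\}.\end{aligned}$$
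Taking $g=x$ and $g=x^2$ yields
$$T_n(x^3)=-\Delta_n\sigma^2_{n+1}E_nw,\qquad T_n(x^4)=2m_{n+2}\,T_n(x^3).$$

Let $f_i(x)=\int(a+Jx)^iJ^n\,dF/J_n$. By (A.1), $\Gamma_{n,i}=T_n(f_i)/(E_nJ\,E_nw)$. Because $T_n$ vanishes on quadratics,
$$T_n(f_3)=T_n(x^3)\,E_nJ^3,\qquad T_n(f_4)=T_n(x^3)\big(4E_n[aJ^3]+2m_{n+2}E_nJ^4\big).$$
The first equality gives (A.6). Together they give
$$\Gamma_{n,4}/\Gamma_{n,3}=4E_{n+3}a+2m_{n+2}E_{n+3}J.$$
Subtract $4E_{n+3}U=4E_{n+3}a+4m_{n+3}E_{n+3}J$ and use (A.8) to obtain (A.7).

Suppose $\mu$ is not symmetric. By (A.8), if one $m_n$ vanishes then all do, so none vanishes. Since $\delta_n=0$ implies $p_n^2=q_n^2$, equations (A.4) and (A.8) give
$$(\lambda_n+1)h_n=E_nw^2-\lambda_nE_n[(x-m_{n+1})^2w]=(\lambda_{n+1}-\lambda_n)\,\sigma_{n+1}^2E_nw .$$
If $\lambda_2=\lambda_3$, then $h_2=0$, so $x$ takes exactly two values. Every $x_n^*$ is then their midpoint, and $m_1=m_2$. By (A.8) this forces $m_1=0$, a contradiction. ∎

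**Lemma 4.** *Let $J$ and $\tilde J$ be bounded and almost surely nonzero. If $E\tilde J^{2i}=\tau EJ^{2i}$ for all $i\ge1$, then $\tau=1$, and $J^2$ and $\tilde J^2$ have the same distribution.*

*Proof.* Let $\nu$ and $\tilde\nu$ be the distributions of the squares. The measures $u\,\tilde\nu(du)$ and $\tau u\,\nu(du)$ have equal moments, so they coincide. Neither distribution has an atom at zero. Hence $\tilde\nu=\tau\nu$, and comparing total masses gives $\tau=1$. ∎

**Lemma 5.** *Let $F$ have a Lebesgue density and be concentrated on a Borel set $\Omega\subset[0,1]^2$. Every vector sufficiently close to its vector of moments of orders $1$ to $N$ is the moment vector of a distribution on $\Omega$.*

*Proof.* Let $C$ be the convex hull of the values taken on $\Omega$ by the vector of these monomials. The moment vector of $F$ lies in the closure of $C$. If it were not interior to $C$, a supporting hyperplane would give a nonconstant polynomial that is nonnegative on $\Omega$ and has mean zero. This polynomial would vanish $F$-almost surely, which is impossible when $F$ has a density. ∎

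## Appendix B: Proofs

### Proof of Theorem 1

**Sufficiency.** Let $(\mu,F,G)$ be admissible, with $\mu$ not Beta. Suppose that the structure is positive or that $\mu$ is not symmetric. Let $(\tilde\mu,\tilde F,\tilde G)$ be admissible and generate the same distribution of $(U,V,W)$. Tildes mark its features.

**Claim 1.** *We may assume that $EW^n\ne0$ for all integers $n\geq0$, and that one of the following holds:*

- *Case A: $\delta_n\ne0$ and $m_n\ne0$ for all $n$.*
- *Case B: $\delta_n=0$ and $\Delta_n\ne0$ for all $n$.*

*Proof.* Weight both structures by $|W|^c=w^c|J|^c|K|^c$ and normalize. The blocks remain independent and the observable distributions remain equal. For small $c>0$ both weighted structures are admissible, by dominated convergence. The weights are almost surely positive, so equality of the weighted structures implies equality of the original ones. Weighting preserves positivity, symmetry and asymmetry. It remains to choose $c$.

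The functions $m_c$, $\delta_c$, $\Delta_c$ and $\chi(c)=E[\operatorname{sgn}(W)|W|^c]$ are continuous on $[0,\infty)$ and real analytic on $(0,\infty)$. Each is identically zero or has countably many zeros. Since $\chi(1)=EW>0$, we have $E[|W|^cW^n]\ne0$ for all $n$ once $c$ avoids a countable set.

If $\delta_c$ is not identically zero, then $\mu$ is not symmetric, by (2). Hence $m_c$ is not identically zero, by Lemma 2. Any small $c$ outside a countable set then gives Case A. If $\delta_c$ is identically zero, then $\Delta_c$ is not, by Lemma 2 and because $\mu$ is not Beta. Any small $c$ outside a countable set then gives Case B. ∎

Lemma 1 now applies to both structures under every $E_n$. In particular $\tilde\lambda_n=\lambda_n$, and $j_n,k_n,\tilde j_n,\tilde k_n$ are nonzero.

**Claim 2.** *In Case A, $\tilde\mu=\mu$ and $\tilde J_n=J_n$ for all $n$.*

*Proof.* Under $E_n$, the observable product $A_tA_r=j_nk_n\delta_n^2$ is nonzero. By Lemma 1, there is a sign $\varepsilon_n\in\{-1,1\}$ such that
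$$(\tilde\delta_n,\tilde m_n,\tilde x_n^*,\tilde j_n)=\varepsilon_n\,(\delta_n,m_n,x_n^*,j_n).$$
The first identity in (A.5) gives $\tilde m_{n+1}=\varepsilon_nm_{n+1}$. Since $m_{n+1}\neq0$, it follows that $\varepsilon_{n+1}=\varepsilon_n$. Both $j_0$ and $\tilde j_0$ are positive, so every $\varepsilon_n$ equals one.

Lemma 2 now gives $\tilde\mu=\mu$. The equalities $\tilde j_n=j_n$ give $\tilde J_n=\tau J_n$ for all $n\ge1$ and a constant $\tau$. By Lemma 4, $\tau=1$. ∎

**Claim 3.** *The same conclusion holds in Case B.*

*Proof.* Since $\tilde j_n\tilde\delta_n=j_n\delta_n=0$, we have $\tilde\delta_n=0$. Also $\tilde\Delta_n=\Delta_n$. Lemma 3 therefore applies to both structures. By (A.6) and its counterpart for the reference, they share the values of
$$\sigma_{n+1}^2\frac{J_{n+3}}{J_{n+1}}\qquad\text{and}\qquad\sigma_{n+1}^2\frac{K_{n+3}}{K_{n+1}}. \tag{B.1}$$
They also share
$$E_1W^2=\frac{J_3}{J_1}\,\frac{K_3}{K_1}\,E_1w\,E_2w=\frac{J_3}{J_1}\,\frac{K_3}{K_1}\,\lambda_1\lambda_2\,\sigma_1^2\sigma_2^2 .$$
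Dividing by the product of the two terms in (B.1) at $n=0$ shows that they share $\sigma_2^2/\sigma_1^2$. With $\kappa=\lambda_1/(\lambda_1+2)<1$, equations (A.2) and (A.8) give
$$\frac{\sigma_2^2}{\sigma_1^2}=\frac{\lambda_1+1}{\lambda_2+1}\cdot\frac{\frac14-\kappa^2m_1^2}{\frac14-m_1^2}.$$
The right side is strictly increasing in $m_1^2$. Thus $\tilde m_1=\varepsilon m_1$ for some sign $\varepsilon$. By (A.8) and (A.2), $\tilde m_n=\varepsilon m_n$ and $\tilde\sigma_n^2=\sigma_n^2$ for all $n\geq0$.

Now (B.1) shows that all ratios $J_{n+3}/J_{n+1}$ are shared. By Lemma 4, $\tilde J_n=J_n$ for even $n$. For odd $n$, we have $\tilde J_n=\tau J_n$ with $\tau=\tilde J_1/J_1>0$.

Suppose $\mu$ is not symmetric. By Lemma 3, there is an $n\in\{0,1\}$ with $\lambda_{n+2}\ne2$, and $m_{n+2}\neq0$. The left side of (A.7) is observable, so $\varepsilon\tau=1$ or $\varepsilon/\tau=1$. Hence $\varepsilon=\tau=1$, and $\tilde\mu=\mu$ by Lemma 2.

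Suppose instead that $\mu$ is symmetric. Then $\tilde m_n=m_n=0$, so $\tilde\mu=\mu$. By hypothesis the first structure is positive, so $W>0$ and $\tilde J\tilde K>0$ almost surely. Independence and $E\tilde K>0$ force $\tilde J>0$ almost surely. Since $J^2$ and $\tilde J^2$ have the same distribution, so do $J$ and $\tilde J$. ∎

**Claim 4.** *$\tilde F=F$ and $\tilde G=G$.*

*Proof.* From $EW^n=J_nK_nEw^n$ we get $\tilde K_n=K_n$. By (A.1),
$$E[U^iW^n]=K_n\sum_{l=0}^i\binom il E[a^{i-l}J^{n+l}]\;E[x^lw^n].$$
The coefficient of $E[a^iJ^n]$ is $K_nEw^n\ne0$, and every other term has a lower power of $a$. By induction on $i$, the two structures share all moments $E[a^iJ^n]$. The pair $(a,J)$ is bounded and determines $(\theta_1,\theta_0)$, so $\tilde F=F$. The argument for $G$ is the same. ∎

**Necessity: Beta prevalence.** Let $\mu=\text{Beta}(\alpha,\beta)$ and $0<e<\beta$. Let each site have three patient types, with shares $(D_1,D_2,D_3)\sim\text{Dirichlet}(\alpha,e,\beta-e)$. The neutrality property of the Dirichlet distribution states that:

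- $Q=D_1/(D_1+D_2)\sim\text{Beta}(\alpha,e)$ is independent of $D_1+D_2$;
- $Q'=D_3/(D_2+D_3)\sim\text{Beta}(\beta-e,e)$ is independent of $D_1$.

Draw pairs $(\theta_1,\theta_0)$ and $(\tilde s_1,\tilde s_0)$ independently of each other and of the shares, with Youden indices $J$ and $\tilde K$ satisfying Assumption 3. Let the tests be independent given type, with the following probabilities of a positive result.

| | Type 1 | Type 2 | Type 3 |
|---|---|---|---|
| Index test | $\theta_1$ | $1-\theta_0$ | $1-\theta_0$ |
| Reference test | $\tilde s_1$ | $\tilde s_1$ | $1-\tilde s_0$ |

First let $y=1$ for type 1 only. Prevalence is $D_1\sim\mu$, index performance is $(\theta_1,\theta_0)$, and reference performance is
$$(s_1,s_0)=\big(\tilde s_1,\;Q'\tilde s_0+(1-Q')(1-\tilde s_1)\big),\qquad K=Q'\tilde K. \tag{B.2}$$

Next let $y=1$ for types 1 and 2. Prevalence is $D_1+D_2\sim\text{Beta}(\alpha+e,\beta-e)$, and reference performance is $(\tilde s_1,\tilde s_0)$. Index performance is $\big(Q\theta_1+(1-Q)(1-\theta_0),\,\theta_0\big)$, with Youden index $QJ$.

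Under each definition, one test behaves identically on the two merged types, so Assumption 1 holds. Neutrality gives Assumption 2. Both structures are admissible, and both are positive if $J,\tilde K>0$. They generate the same tables and have different mean prevalence.

**Necessity in part 2: symmetric prevalence.** Let the index test be perfect. Let $(s_1,s_0)$ equal $(1,1)$ with probability $3/4$ and $(0,0)$ otherwise. This structure is admissible, with $K=\pm1$ and
$$(U-\tfrac12,\;V-\tfrac12,\;W)=(x,\,Kx,\,Kw).$$
Exchanging the two tests gives a different admissible structure, with observables distributed as $(Kx,x,Kw)$. If $\mu$ is symmetric, $(Kx,K)$ has the same distribution as $(x,K)$. The two observable distributions are then equal. ∎

### Proof of Theorem 2

The variables $U$ and $V$ are linear in the cell probabilities, and $W$ is quadratic. Three patients per site therefore identify $S,u^*,v^*,L,A_t,A_r,EX^2$ and $EY^2$. The variable
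$$Z=W+XY=P(t=1,r=1\mid\text{site})-v^*U-u^*V+u^*v^*$$
is affine in the cell probabilities. The quartic terms in $B_1$ and $B_2$ cancel:
$$EW^2-H=E[Z(Z-2XY)]+EX^2\,EY^2,\qquad E[XYW]+H=E[XYZ]-EX^2\,EY^2 .$$
So three patients also identify $B_1$ and $B_2$.

Since $j,k>0$, Lemma 1 shows that $A_t$ and $A_r$ have the sign of $\delta$. The first display of the theorem follows from (A.3). For the second, use $\theta_1=a+J/2$, $\theta_0=1-a+J/2$ and $E[aJ]/EJ=u^*+jp/2$. ∎

### Proof of Proposition 1

We have $\theta_1=U+(1-\pi)J$ and $\theta_0=1-U+\pi J$. Taking expectations and using Assumption 2 gives the line. Jensen's inequality gives $EJ\le j$ and $EK\le k$. Together with $EJ\,EK=S/\sigma^2$, these give the interval. The ratio of its endpoints is $jk/(EJ\,EK)$, which is the stated product.

For part 2, weighting a positive structure by $W^n$ gives a positive structure. For $n\le d-1$, Theorem 2 applied to it determines $J_{n+2}/J_{n+1}$ from means of polynomials of degree at most $2n+3\le2d+1$. Hence $J_i/J_1$ is determined for $1\le i\le d+1$. Let $\mathsf T$ be the Chebyshev polynomial of degree $d+1$, and put
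$$g(u)=1-\mathsf T\Big(\frac{1+\epsilon-2u}{1-\epsilon}\Big)\Big/\,\mathsf T\Big(\frac{1+\epsilon}{1-\epsilon}\Big).$$
Since $g(0)=0$, the number $\zeta=Eg(J)/EJ$ is determined. For $u\in[\epsilon,1]$, the numerator of the quotient has absolute value at most one. Its denominator is at least $\frac12\big((1+\sqrt\epsilon)/(1-\sqrt\epsilon)\big)^{d+1}$. This bounds $|\zeta EJ-1|=|Eg(J)-1|$ as claimed. ∎

### Proof of Proposition 2

Sum the probability of a pattern of results over the health statuses of the $N$ patients. By Assumptions 1 and 2, each term is a product of three expectations, one per block, of polynomials of degree at most $N$. The distribution of results thus depends on $\mu$, $F$ and $G$ only through their moments up to order $N$.

Apply Lemma 5 with $\Omega$ equal to the set where the Youden index is nonzero, or positive in the case of positive structures. Small perturbations of the moments of $F$ and $G$ are then attained by distributions of the required kind.

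For part 1, let $F_0$ and $G_0$ be the distributions of $(U,1-U)$ and $(V,1-V)$. They describe tests with zero Youden index. Combined with $\mu$, the three pairs $(F_0,G)$, $(F,G_0)$ and $(F_0,G_0)$ generate the same observable distribution: $W=0$, with $U$ and $V$ independent and having their original marginals. The observable distribution is bilinear in the two performance distributions. Hence the signed measures
$$\tau F+(1-\tau)F_0\qquad\text{and}\qquad\tau^{-1}G+(1-\tau^{-1})G_0$$
generate the original observable distribution. For $\tau\neq1$ close to one, Lemma 5 replaces them by probability distributions with the same moments up to order $N$. Mean sensitivity becomes $EU+(1-E\pi)\tau EJ\ne E\theta_1$.

For part 2, replace $\mu$ by the matching $\text{Beta}(\alpha,\beta)$ distribution. Use the Dirichlet construction above with $(\theta_1,\theta_0)\sim F$. Equation (B.2) defines an affine map from the moments of $(\tilde s_1,\tilde s_0)$ up to order $N$ to those of $(s_1,s_0)$. As $e\to0$, $Q'\to1$ in probability, so this map converges to the identity.

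For small $e$, Lemma 5 therefore provides a distribution of $(\tilde s_1,\tilde s_0)$ whose moments are mapped to those of $G$. The second structure in the construction then reproduces the distribution of results, with mean prevalence $(\alpha+e)/(\alpha+\beta)\neq E\pi$.

Finally, $\text{Beta}(\lambda E\pi,\lambda(1-E\pi))$ always matches the first two moments of $\mu$. It matches the third when $\delta=0$. ∎

### Proof of Proposition 3

Under Assumption 4, the structure defined with $z$ in place of $y$ is admissible. Theorem 1 identifies it. Within a site, $\gamma_0<\pi^z<\gamma_1$ and
$$\theta_1=U+(\gamma_1-\pi^z)J^z,\qquad\theta_0=1-U+(\pi^z-\gamma_0)J^z .$$
The same equations hold for the reference, with $V$ and $K^z$. Taking expectations and using Assumption 4(b) gives the stated form, with $c_1=E(\gamma_1-\pi^z)$ and $c_0=E(\pi^z-\gamma_0)$. These lie in the stated intervals.

For sharpness, take any such $(c_1,c_0)$ and define
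$$\gamma_1=\pi^z+c_1\frac{1-\pi^z}{1-E\pi^z},\qquad\gamma_0=\pi^z-c_0\frac{\pi^z}{E\pi^z},\qquad\pi=\frac{\pi^z-\gamma_0}{\gamma_1-\gamma_0}.$$
This is a distribution of $(y,z)$ that has the correct $z$-marginal and depends only on $\pi^z$. Draw $y$ given $z$ independently of the tests. Assumption 4 holds, the observables are unchanged, and the chosen point is attained.

Finally, $EJ=(c_1+c_0)EJ^z$ and $EK=(c_1+c_0)EK^z$, so $EJ/EK$ is identified. Since $EK^z>0$, the pair $(Es_1,Es_0)$ determines $(c_1,c_0)$. ∎

### Proof of Proposition 4

The estimator $\hat\psi$ averages $I$ independent, identically distributed vectors in $[0,1]^{20}$ with mean $\psi$. Hoeffding's inequality and a union bound give the coverage statement.

The mean of any polynomial of degree at most three in the cell probabilities is linear in $\psi$. When $\delta\ne0$, the formulas in Theorem 2 and Proposition 1 define a smooth map on a closed ball around the true $\psi$, on which $A_t\ne0$. The central limit theorem and the delta method give asymptotic normality.

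With probability tending to one, every structure in $\mathcal C_I$ has its vector $\psi$ in that ball. By Theorem 2, its value of $\phi$ is given by the same map. The map is Lipschitz on the ball, which gives the diameter bound. ∎
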